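\documentclass[11pt, leqno]{article}

\usepackage{amsmath, amsthm, amssymb, fullpage, cite}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\F{\mathcal{F}}

\title{A Short Proof of the Delay Stability Threshold for a Three-Queue Max-Weight System with Heavy-Tailed Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of a theorem of Markakis, Modiano, and Tsitsiklis on a system of three queues under Max-Weight scheduling, in which queues 1 and 2 are served together and queue 3 is served alone. The arrival streams are independent and IID over time, their rates $\lambda_i$ are positive and lie in the stability region, and the arrivals to queue 1 have infinite variance. If $\lambda_2>(1+\lambda_1-\lambda_3)/2$, then the expected steady-state delay in queue 2 is infinite. If the reverse strict inequality holds, and the arrivals to queues 2 and 3 have exponentially decaying tails, then so do the steady-state length and delay of queue 2.

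Both statements follow by one-step estimates from a single observation: the combination $2Q_2+Q_3-Q_1$ of the queue lengths moves as a random walk, except in slots where a service opportunity is wasted. The argument needs only a finite mean for the arrivals to queue 1. It also shows that, below the threshold, finite variance of the arrivals to queues 2 and 3 is enough for a finite expected delay in queue 2, as those authors conjectured.
\end{abstract}


\section{Introduction}

We study three queues under the Max-Weight policy of Tassiulas and Ephremides \cite{TE92}. In each time slot, either queues 1 and 2 are served together or queue 3 is served alone. The traffic at queue 1 is heavy-tailed, meaning that the number of arrivals per slot has infinite second moment, and the traffic at the other two queues is light-tailed. The question is whether queue 2 is {\bf delay stable}, that is, whether its expected steady-state delay is finite.

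Markakis, Modiano, and Tsitsiklis \cite{MMT12} showed that, inside the stability region, the answer depends on the arrival rates. Queue 2 is delay unstable if $\lambda_2>(1+\lambda_1-\lambda_3)/2$; this is their Proposition 2, which also appears in \cite{MMT11}. If $\lambda_2<(1+\lambda_1-\lambda_3)/2$, then queue 2 is delay stable and its steady-state length has an exponential moment; this is their Proposition 3, which assumes exponential moments for the arrivals to queues 2 and 3, and a $1+\gamma$ moment for the arrivals to queue 1. The first proof follows the system through two phases along sample paths that obey the law of large numbers. The second estimates the drift of a piecewise linear Lyapunov function over a long horizon, using Doob's inequality and the Marcinkiewicz--Zygmund law, and then applies a theorem of Hajek \cite{H82}.

Later work placed these results in a general theory based on fluid models. The same authors \cite{MMT18} proved delay instability in switched networks by combining fluid approximations with renewal theory. They proved delay stability, for exponential-type light traffic, by transferring piecewise linear Lyapunov functions from the fluid model to the stochastic system. Sharifnassab and Tsitsiklis \cite{ST23} characterized a robust form of delay stability through fluid models with jumps. In their setting, every stream has a moment of some order above one, and light-tailed streams have a moment of some order above two. These theories cover far more networks than we do, but to apply them here one needs both a fluid approximation theorem and an analysis of the fluid trajectories. We use neither.

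Our starting point is the Lyapunov function of \cite{MMT12}, which can be written as $\max\{3Q_2,W\}$, where $W=2Q_2+Q_3-Q_1$. We discard the maximum and work with $W$. Serving queues 1 and 2 lowers $W$ by one, and so does serving queue 3. Consequently, $W$ is unaffected by the switching between schedules, which is the main source of difficulty in the earlier proof.

The contributions of this paper are the following, all for positive rates in the stability region:
\begin{enumerate}
\item[(i)] we prove delay instability above the threshold, when queue 1 is heavy-tailed, by stopping a single submartingale (Proposition 1);
\item[(ii)] we prove exponential tails below the threshold, when the arrivals to queues 2 and 3 are exponential-type, from two scalar recursions, and without the $1+\gamma$ moment assumption (Proposition 2(a));
\item[(iii)] we square the same recursions to show that finite second moments at queues 2 and 3 suffice for delay stability below the threshold (Proposition 2(b)). This is the delay stability statement conjectured in a footnote to Section 4 of \cite{MMT12}; we are not aware of an earlier proof.
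\end{enumerate}
Propositions 1 and 2(a) contain Propositions 2 and 3 of \cite{MMT12}, respectively.

Section 2 sets up the model and proves the key lemma on $W$. Sections 3 and 4 treat the two sides of the threshold, and Section 5 closes with some remarks. The existence of the steady state, which \cite{MMT12} derives from the literature, is proved in the Appendix, so that we rely only on textbook facts.


\section{Model and Definitions}

We write $\mathbb{Z}_+$ for the nonnegative integers, $1_E$ for the indicator of an event $E$, and $[x]^+$ for $\max\{x,0\}$. The symbols $\P_q$ and $\E_q$ refer to the system started from the state $q\in\mathbb{Z}_+^3$.

\subsection{Dynamics and the Max-Weight policy}

Time is slotted. Queue $i\in\{1,2,3\}$ holds $Q_i(t)$ packets at the start of slot $t$, and receives $A_i(t)\in\mathbb{Z}_+$ packets at the end of that slot. The Max-Weight policy selects a vector $S(t)\in\{(0,0,0),(1,1,0),(0,0,1)\}$ that maximizes $\sum_i Q_i(t)S_i(t)$, choosing uniformly at random among the maximizers. The number of packets removed from queue $i$ is $R_i(t)=S_i(t)\cdot 1_{\{Q_i(t)>0\}}$, and
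\[
Q(t+1)=Q(t)-R(t)+A(t).
\]
Within a queue, packets are served in order of arrival.

\subsection{The arrival processes}

The three arrival processes are mutually independent and IID over time, with finite means $\lambda_i=\E[A_i(0)]>0$. We let $\F_t$ be the history up to and including the choice of $S(t)$. Thus, $Q(t)$ and $R(t)$ are $\F_t$-measurable, while $A(t)$ is independent of $\F_t$.

A nonnegative random variable $Y$ is {\bf heavy-tailed} if $\E[Y^2]=\infty$, {\bf light-tailed} if $\E[Y^2]<\infty$, and {\bf exponential-type} if $\E[e^{\theta Y}]<\infty$ for some $\theta>0$. Each proposition lists the tail assumptions that it needs.

\subsection{The stability region}

Throughout, we assume that the rates lie in the {\bf stability region}:
\[
\rho=\max\{\lambda_1,\lambda_2\}+\lambda_3<1.
\]
A nonempty batch of packets that arrives at a queue in one slot is a {\bf file}. If it arrives in slot $t$ and its last packet is served in slot $t+d$, then its {\bf delay} is $d$. Let $D_i(k)$ be the delay of the $k$th file of queue $i$, and let $D(k)=(D_1(k),D_2(k),D_3(k))$. As in \cite{MMT12}, the system is {\bf stable} if $Q(t)$ and $D(k)$ converge in distribution to limits that do not depend on $Q(0)$. We denote these limits by $(Q_1,Q_2,Q_3)$ and $(D_1,D_2,D_3)$, and we set $T=\min\{t\geq 0: Q(t)=0\}$.

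\medskip\noindent\textbf{Lemma 1: (Stability)} The system is stable, and $\E_q[T]<\infty$ for every $q$. The limiting distribution $\pi$ of $Q(t)$ is stationary, and $\pi(0)>0$. Moreover, $D_i$ is distributed as the delay of the file that arrives at queue $i$ in slot 0, when $Q(0)$ has distribution $\pi$ and we condition on $A_i(0)>0$.

\medskip This is standard (see \cite{TE92,S04,MMT11}) and uses only the finiteness of the means. A proof is given in the Appendix. We will also use the cycle formula for positive recurrent Markov chains \cite[Chapter I]{A03}: if $T^+=\min\{t\geq1:Q(t)=0\}$, then $\pi(0)=1/\E_0[T^+]$ and, for every $f\geq0$,
\begin{equation}\label{cycle}
\sum_q\pi(q)f(q)=\pi(0)\cdot\E_0\Big[\sum_{t=0}^{T^+-1}f(Q(t))\Big].
\end{equation}

\subsection{Delay stability}

Queue $i$ is {\bf delay stable} if the system is stable and $\E[D_i]<\infty$, and {\bf delay unstable} otherwise. The next lemma lets us work with queue lengths in place of delays. Its first assertion is known from \cite{MMT11}, and the proof below uses the counting idea behind the distributional Little's law \cite{HN71}.

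\medskip\noindent\textbf{Lemma 2: (Delays and queue lengths)} We have $\E[D_2]<\infty$ if and only if $\E[Q_2]<\infty$. If $Q_2$ is exponential-type, then so is $D_2$.

\begin{proof}
Start from $\pi$, and condition on $A_2(0)>0$. This event is independent of $Q(0)$ and has probability $p>0$. The delay of the arriving file is at least $Q_2(1)\geq Q_2(0)$. If the delay exceeds $n$, then everything that arrived at queue 2 in slots $1,\ldots,n$ is still waiting at time $n+1$, so that $Q_2(n+1)>A_2(1)+\cdots+A_2(n)$. By the Chernoff bound for the lower tail of nonnegative variables, this sum is at most $\lambda_2n/2$ with probability at most $e^{-cn}$, for some $c>0$. Hence,
\[
\P(Q_2>n)\ \leq\ \P(D_2>n)\ \leq\ e^{-cn}+p^{-1}\,\P(Q_2>\lambda_2n/2),\qquad n\in\mathbb{Z}_+,
\]
and both assertions follow.
\end{proof}

\subsection{A random walk inside the system}

Define
\[
W(t)=2Q_2(t)+Q_3(t)-Q_1(t),\qquad X(t)=2A_2(t)+A_3(t)-A_1(t)-1.
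\]
The variables $X(t)$ are IID, with mean
\[
\eta=2\lambda_2+\lambda_3-\lambda_1-1,
\]
so $\lambda_2$ is above or below the threshold $(1+\lambda_1-\lambda_3)/2$ according as $\eta>0$ or $\eta<0$. Let
\[
B=\{q\in\mathbb{Z}_+^3:\ q_1=0,\ q_3\leq q_2\}.
\]

\medskip\noindent\textbf{Lemma 3: (Random walk comparison)} On every sample path, and for every $t$:
\begin{enumerate}
\item[(a)] if $Q(t)\notin B$, then $W(t+1)\geq W(t)+X(t)$;
\item[(b)] $W(t+1)\leq\max\{W(t),2\}+X(t)$;
\item[(c)] if $R_3(t)=1$, then $W(t)\geq3Q_2(t)$.
\end{enumerate}

\begin{proof}
The dynamics give $W(t+1)=W(t)+X(t)+e(t)$, where $e(t)=1+R_1(t)-2R_2(t)-R_3(t)$. The vector $R(t)$ has five possible values. The table lists them, together with what the Max-Weight rule implies about the state $q=Q(t)$.
\[
\begin{array}{c|r|l|l}
R(t)&e(t)&\text{state}&\text{consequence}\\ \hline
(1,1,0)&0&&\\
(0,0,1)&0&q_3\geq q_1+q_2&W(t)\geq3q_2\\
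(0,1,0)&-1&q_1=0,\ q_3\leq q_2&q\in B\\
(1,0,0)&2&q_2=0,\ q_3\leq q_1&W(t)\leq0\\
(0,0,0)&1&q=0&W(t)=0
\end{array}
\]
Thus, $e(t)<0$ only if $q\in B$, which proves (a). Also, $e(t)\leq2$ always, and $e(t)>0$ only if $W(t)\leq0$, which proves (b). The second row is (c).
\end{proof}


\section{Delay Instability Region}

\noindent\textbf{Proposition 1:} Suppose that the arrival rates are positive and in the stability region, and that $A_1(0)$ is heavy-tailed. If $\lambda_2>(1+\lambda_1-\lambda_3)/2$, then queue 2 is delay unstable.

\medskip The idea is as follows. After a file of $b$ packets arrives at queue 1, the state needs at least $b$ slots to enter $B$. In each of these slots, either queue 3 is not served, and $Q_3$ drifts up, or it is served, and then $W$ is nonnegative and drifts up. So a weighted sum of $Q_3$ and $[W]^+$ grows to order $b$. On $B$, both terms are bounded by multiples of $Q_2$, and therefore $Q_2$ is of order $b$ as well. As in \cite{MMT12}, a peak of order $b$ contributes an area of order $b^2$ to a renewal cycle.

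\begin{proof}
By assumption, $\eta>0$. Start the system from a state $q$, and let
\[
Z(t)=Q_3(t)+\frac{[W(t)]^+}{\eta},\qquad \tau=\min\{t\geq0:Q(t)\in B\}.
\]
Since $0\in B$, and queue 1 loses at most one packet per slot, we have $q_1\leq\tau\leq T$. In particular, $\E_q[\tau]<\infty$.

\medskip\noindent{\bf Step 1: queue 2 is long at time $\tau$.}
On the event $\{t<\tau\}$, the convexity of $[\,\cdot\,]^+$ and Lemma 3(a) give
\[
[W(t+1)]^+-[W(t)]^+\ \geq\ 1_{\{W(t)\geq0\}}\big(W(t+1)-W(t)\big)\ \geq\ 1_{\{W(t)\geq0\}}X(t).
\]
By Lemma 3(c), $1_{\{W(t)\geq0\}}\geq R_3(t)$. Therefore, on $\{t<\tau\}$,
\[
\E\big[Z(t+1)-Z(t)\mid\F_t\big]\ \geq\ \lambda_3-R_3(t)+1_{\{W(t)\geq0\}}\ \geq\ \lambda_3.
\]
The conditional means of $|Z(t+1)-Z(t)|$ are bounded by a constant, and $\E_q[\tau]<\infty$. So Fubini's theorem allows us to sum over $t<\tau$, and, since $Z(0)\geq0$,
\[
\E_q[Z(\tau)]\ \geq\ \lambda_3\,\E_q[\tau]\ \geq\ \lambda_3\,q_1.
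\]
At time $\tau$, we have $Q_3(\tau)\leq Q_2(\tau)$ and $W(\tau)\leq3Q_2(\tau)$, so that $Z(\tau)\leq(1+3/\eta)Q_2(\tau)$. Hence,
\[
\E_q[Q_2(\tau)]\geq\kappa q_1,\qquad\text{where }\ \kappa=\frac{\lambda_3\eta}{\eta+3}>0.
\]

\medskip\noindent{\bf Step 2: from the peak to the steady state.}
Between times $\tau$ and $T$, queue 2 goes from $Q_2(\tau)$ to zero, and loses at most one packet per slot. Together with Jensen's inequality, this yields
\[
\E_q\Big[\sum_{t=0}^{T-1}Q_2(t)\Big]\ \geq\ \frac12\,\E_q\big[Q_2(\tau)^2\big]\ \geq\ \frac{\kappa^2q_1^2}{2}.
\]
A system that is empty at time 0 is in state $A(0)$ at time 1. By Eq.\ \eqref{cycle} and the Markov property,
\[
\E[Q_2]\ \geq\ \frac{\pi(0)\,\kappa^2}{2}\cdot\E\big[A_1(0)^2\big]\ =\ \infty.
\]
Lemma 2 completes the proof.
\end{proof}


\section{Delay Stability Region}

\noindent\textbf{Proposition 2:} Suppose that the arrival rates are positive and in the stability region, and that $\lambda_2<(1+\lambda_1-\lambda_3)/2$.
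\begin{enumerate}
\item[(a)] If $A_2(0)$ and $A_3(0)$ are exponential-type, then so are $Q_2$ and $D_2$. In particular, queue 2 is delay stable.
\item[(b)] If $A_2(0)$ and $A_3(0)$ are light-tailed, then queue 2 is delay stable.
\end{enumerate}

Here the idea is that, by Lemma 3(b), $W$ stays below a reflected random walk with negative drift, in which the arrivals to queue 1 can only push downward. By Lemma 3(c), queue 2 is served whenever it is longer than this walk. We thus obtain two inequalities of the form of Lindley's recursion \cite{L52}, and we bound them in the classical way, by taking exponentials or squares (cf.\ Kingman \cite{K62,K64}).

\begin{proof}
By assumption, $\eta<0$. Start the system empty, and let $U(t)=[W(t)-2]^+$. Lemma 3(b) gives
\begin{equation}\label{U}
U(t+1)\leq[U(t)+X(t)]^+.
\end{equation}
If $R_2(t)=0$ and $Q_2(t)\geq1$, then queue 3 is served, and Lemma 3(c) gives $U(t)\geq3Q_2(t)-2\geq Q_2(t)$. It follows that
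\begin{equation}\label{idle}
R_2(t)=0\ \Longrightarrow\ Q_2(t)\leq U(t),
\end{equation}
and consequently that
\begin{equation}\label{Q}
Q_2(t+1)\leq\max\{Q_2(t)-1,\,U(t)\}+A_2(t).
\end{equation}

\medskip\noindent{\bf Part (a).}
Each of $X(0)$ and $A_2(0)-1$ has a negative mean and an exponential-type positive part. Since $(e^{\theta y}-1)/\theta$ decreases to $y$ as $\theta\downarrow0$, monotone convergence provides some $\theta>0$ for which
\[
\alpha=\E\big[e^{\theta X(0)}\big]<1,\qquad\beta=\E\big[e^{\theta(A_2(0)-1)}\big]<1.
\]
Let $u(t)=\E[e^{\theta U(t)}]$ and $v(t)=\E[e^{\theta Q_2(t)}]$, so that $u(0)=v(0)=1$. Exponentiate Eqs.\ \eqref{U} and \eqref{Q}, bound each maximum by a sum, and use the independence of $A(t)$ from $\F_t$, to get
\[
u(t+1)\leq\alpha\,u(t)+1,\qquad v(t+1)\leq\beta\,v(t)+e^{\theta}u(t).
\]
The first inequality shows that $u$ is bounded, and the second then shows that $v$ is bounded. By Fatou's lemma, $\E[e^{\theta Q_2}]<\infty$, and Lemma 2 gives the claim for $D_2$.

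\medskip\noindent{\bf Part (b).}
Choose $K>0$ so large that $Y(t)=\max\{X(t),-K\}$ has a negative mean, say $-\epsilon$. Since $-K\leq Y(t)\leq2A_2(t)+A_3(t)$, the second moment of $Y(t)$ is finite. Eq.\ \eqref{U} implies that $U(t+1)^2\leq(U(t)+Y(t))^2$, and Eq.\ \eqref{idle} implies that $Q_2(t)R_2(t)\geq Q_2(t)-U(t)$. Expanding the squares, we obtain
\begin{align*}
\E\big[U(t+1)^2-U(t)^2\mid\F_t\big]&\leq-2\epsilon\,U(t)+\E\big[Y(0)^2\big],\\
\E\big[Q_2(t+1)^2-Q_2(t)^2\mid\F_t\big]&\leq-2(1-\lambda_2)Q_2(t)+2U(t)+\E\big[A_2(0)^2\big]+1.
\end{align*}
The terms in $U(t)$ cancel in the drift of $L(t)=Q_2(t)^2+U(t)^2/\epsilon$. Hence, for a finite constant $C$,
\[
\E[L(t+1)]\leq\E[L(t)]-2(1-\lambda_2)\,\E[Q_2(t)]+C,
\]
where all expectations are finite by induction. We sum over $t<n$, and use $L(0)=0\leq L(n)$ and Fatou's lemma:
\[
\E[Q_2]\ \leq\ \liminf_{n\to\infty}\frac1n\sum_{t=0}^{n-1}\E[Q_2(t)]\ \leq\ \frac{C}{2(1-\lambda_2)}.
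\]
By Lemma 2, queue 2 is delay stable.
\end{proof}


\section{Discussion}

The threshold of \cite{MMT12} is the rate at which the random walk with steps $X(t)$ changes the sign of its drift. Wasted service at queue 1 can only lower $W$, and wasted service at queue 2 can only raise it. Each half of the proof is arranged so that the harmful kind of waste is out of the way: in Section 3 we stop on entering $B$, and in Section 4 we reflect near zero.

The function $L$ in the proof of Proposition 2(b) is piecewise quadratic. Functions of this kind were suggested in Section 5 of \cite{MMT12} as a possible route to the finite variance case. The drift calculation turns out to be short because $Q_2$ and $U$ are squared separately.

Like \cite{MMT12}, we do not treat the boundary case $\lambda_2=(1+\lambda_1-\lambda_3)/2$. Also, the argument depends on a linear function that the competing schedules decrease equally and that controls the queue of interest whenever that queue is passed over. We do not claim that such a function exists in a general network, where the fluid methods of \cite{MMT18,ST23} remain the available tools.


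\appendix
\section{Proof of Lemma 1}

\noindent{\bf Queue lengths.}
We apply Foster's drift argument to the Euclidean norm, a familiar Lyapunov function for Max-Weight (see, e.g., \cite{ES12}). For $q\neq0$ and any $y$,
\[
\|q+y\|-\|q\|\ \leq\ \frac{\langle q,y\rangle}{\|q\|}+\min\Big\{2\|y\|,\ \frac{\|y\|^2}{2\|q\|}\Big\}.
\]
Take $q=Q(t)$ and $y=A(t)-R(t)$, and let $m=\max\{q_1+q_2,q_3\}\geq\|q\|/\sqrt2$. Then $\langle q,R(t)\rangle=m$ and $\langle q,\lambda\rangle\leq\rho m$, so the first term has mean at most $-(1-\rho)/\sqrt2$. By dominated convergence, the mean of the second term tends to zero as $\|q\|\to\infty$. Thus, the drift of the norm is at most $-(1-\rho)/2$ outside a finite set $F$, and the expected time to reach $F$ from $q$ is at most $2\|q\|/(1-\rho)$.

Since every $\lambda_i$ is less than one, $\P(A(0)=0)>0$. From any state in $F$, a run of $N$ slots without arrivals empties the system, where $N$ is the largest total backlog in $F$. Consider successive trials, each consisting of $N$ slots followed by the wait for $F$. Given the past, each trial has a uniformly bounded mean duration, and empties the system with probability at least $\P(A(0)=0)^N$. Hence, $\E_q[T]\leq C(1+\|q\|)$ for a constant $C$, and $\E_0[T^+]<\infty$. The state 0 is therefore positive recurrent and is reached from every state. It also has a self-loop, so $Q(t)$ converges in distribution to the unique stationary distribution $\pi$, and $\pi(0)>0$.

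\medskip\noindent{\bf Delays at one queue.}
We use the limit theorem for regenerative sequences \cite[Chapter VI]{A03}: if the cycle length is aperiodic with finite mean, and the initial cycle is finite, then the sequence converges in distribution, and the limiting mean of a bounded function is its expected sum over a cycle divided by the expected cycle length.

Every file leaves during the excursion from 0 in which it arrives. So $\{D_i(k)\}$ is regenerative, its cycles being the excursions that contain a file of queue $i$. The number of such files in an excursion equals one with positive probability, and by Wald's identity it has mean $p_i\E_0[T^+]$, where $p_i=\P(A_i(0)>0)$. Thus, $D_i(k)$ converges in distribution, whatever the initial state. For bounded $f\geq0$, let $g(q)=\E_q[1_{\{A_i(0)>0\}}f(d)]$, where $d$ is the delay of the file that arrives at queue $i$ in slot 0. The Markov property and Eq.\ \eqref{cycle} give
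\[
\E[f(D_i)]=\frac{\E_0\big[\sum_{t<T^+}g(Q(t))\big]}{p_i\,\E_0[T^+]}=\frac1{p_i}\sum_q\pi(q)g(q),
\]
which is the stated description of $D_i$.

\medskip\noindent{\bf The vector of delays.}
This last step is needed only because stability is defined through the vector $D(k)$. We show that $D(k)$ converges to the product of the marginal limits. It suffices to prove that $\E[\prod_{i\in I}f_i(D_i(k))]\to0$ whenever $|I|\geq2$ and the $f_i$ are bounded functions with $\E[f_i(D_i)]=0$.

Mark the $k$th file of each queue $i\in I$, and let $t_i(k)$ be its arrival slot. These times are independent and negative binomial, with $\sup_n\P(t_i(k)=n)\to0$, so the gaps between them tend to infinity in probability. The time from $t_i(k)$ until the system next empties is regenerative in $k$, just like $D_i(k)$, and is therefore tight.

Let $\sigma$ be the first time at which the system is empty and at most one marked file has yet to arrive. By the previous paragraph, with probability tending to one, exactly one marked file remains, say at queue $j$, and $t_j(k)-\sigma\to\infty$ in probability. Its rank $M$ among the files that reach queue $j$ from time $\sigma$ on also tends to infinity in probability, because $t_i(k)-t_i(k-r)$ is tight for each fixed $i$ and $r$. At time $\sigma$, the values of $j$, $M$, and the other marked delays are known. By the strong Markov property, the conditional mean of $f_j(D_j(k))$ is $\E_0[f_j(D_j(r))]$ evaluated at $r=M$, and this tends to zero in probability. Bounded convergence completes the proof. \qed


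\end{document}
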